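# Sharp Dimension Exponents for Learning Vector-Space Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pairwise vector-space Markov random field (VS-MRF), each node has $m$ sufficient statistics and each edge has an $m\times m$ parameter matrix. The sparsistency theorem of Tansey et al. (2015) asks for about $m^8$ samples. We determine how far this can be lowered for bounded statistics, under population dependency and operator-norm incoherence conditions. We construct three-node models, with edges of norm at least one, on which every estimator needs $m^{2-o(1)}$ samples to find the graph. Deciding whether an edge exists is thus nearly as hard as estimating all of its entries. A second three-node model defeats the sparse group lasso with as many as $m^4$ samples. Both exponents are exact: up to logarithms, a new estimator succeeds with $m^2$ samples and the sparse group lasso succeeds with $m^4$.

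## 1 Introduction

A standard way to learn a Markov random field is to fit the conditional distribution of each node by penalized likelihood. The method is known to recover the graph when the Fisher information is well conditioned and incoherent. This was shown for Ising models by Ravikumar et al. (2010), for discrete models by Jalali et al. (2011), and for mixed scalar exponential families by Yang et al. (2014).

Tansey et al. (2015) extended this theory to nodes with arbitrary domains and $m$-dimensional sufficient statistics. Their guarantee for the sparse group lasso contains a factor $m_{\max}^9/m_{\min}$, which is $m^8$ when the dimensions agree. Since the dimension is what separates VS-MRFs from their scalar predecessors, it is natural to ask for the correct exponent.

Smaller exponents are known under additional structure. Examples include Gaussian vector nodes (Kolar et al., 2014), categorical nodes with bounded potentials (Klivans and Meka, 2017; Wu et al., 2019), and functional nodes with a Gaussian reference measure (Li et al., 2026). The available lower bounds do not settle the general case. Those of Li et al. concern estimation of the interactions. Bounds that count graphs, as in Santhanam and Wainwright (2012), give little when there are only three nodes. Counting parameters is also insufficient, because testing whether an $m^2$-dimensional Gaussian mean vanishes takes only order $m$ samples (Ingster and Suslina, 2003).

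We show that this square-root saving is unavailable for general VS-MRFs. We also show that penalized likelihood loses a further factor of $m^2$. With the other problem parameters fixed and logarithms omitted, our sample sizes are as follows.

| Estimator | Necessary | Sufficient |
|---|---|---|
| Best possible | $m^{2-o(1)}$ (Theorem 1) | $m^2$ (Theorem 2) |
| Sparse group lasso | $m^4$ (Theorem 3) | $m^4$ (Theorem 4) |

Section 2 recalls the model and fixes the assumptions. Section 3 treats arbitrary estimators and Section 4 treats the sparse group lasso. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Background: Sparsistency for VS-MRFs

### 2.1 Notation

Node $r\in\{1,\dots,p\}$ has a known base probability measure $\mu_r$ and a known sufficient statistic $B_r$ with values in $\mathbb R^m$. The joint distribution is

$$
P_\theta(dx)\propto\exp\Big\{\sum_r\langle\theta_r,B_r(x_r)\rangle+\sum_{r<t}B_r(x_r)^\top\theta_{rt}B_t(x_t)\Big\}\prod_r\mu_r(dx_r).\tag{1}
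$$

We put $\theta_{tr}=\theta_{rt}^\top$ and observe $n$ independent samples from $P_{\theta^*}$. The neighborhood of $r$ is $N(r)=\{t:\theta^*_{rt}\ne0\}$, and $d_r=\max\{1,|N(r)|\}$. An unmarked norm is Euclidean or Frobenius. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $c,C$ denote positive absolute constants.

Let $\Phi_r=(B_r,(B_rB_t^\top)_{t\ne r})$. The conditional density of $X_r$ is proportional to $\exp\langle\theta_{r\cdot},\Phi_r\rangle$, and its Fisher information is

$$
Q^r=\mathbb E\operatorname{Cov}(\Phi_r\mid X_{-r}).
$$

We write $S$ for the coordinates of the bias $\theta_r$ and of the blocks $t\in N(r)$. If $\ell$ is the average negative conditional log-likelihood, the sparse group lasso of Tansey et al. minimizes

$$
\ell(\theta_{r\cdot})+\sum_{t\ne r}\big(m\lambda_1\|\theta_{rt}\|+\lambda_2\|\theta_{rt}\|_1\big).\tag{2}
$$

### 2.2 Assumptions

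The following are required at every node, with $\kappa,\alpha,\varepsilon\in(0,1]$.

**Assumption 1 (Dependency).** $Q^r_{SS}\succeq\kappa I$.

**Assumption 2 (Incoherence).** $\|Q^r_{tS}(Q^r_{SS})^{-1}\|_{\rm op}\le(1-\alpha)/\sqrt{d_r}$ for every non-neighbor $t$.

**Assumption 3 (Boundedness).** $\|B_r\|_\infty\le1$ and $\mathbb E[B_{-r}B_{-r}^\top]\preceq D_{\max}I$, where $B_{-r}=(B_t)_{t\ne r}$.

**Assumption 4 (Degree and signal).** $d_r\le d$, and $\|\theta^*_{rt}\|\ge\varepsilon$ for $t\in N(r)$.

Bounded statistics satisfy the log-partition conditions of Tansey et al. with absolute constants. Their theorem then asks for $n$ of order $m^8d^2(\log\max\{n,p\})^2\log(pm^2)$.

Assumptions 1 and 2 differ from theirs in three ways. We include the bias in $S$. We use the population Fisher matrix in place of the sample one, so that the assumptions define a class of distributions. Finally, we use the operator norm where they use the Frobenius norm. This is a weaker condition, and it is all that their proof uses. The example in Theorem 3 also satisfies the Frobenius form, but we do not claim Theorem 1 under that form.

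Both lower bounds concern the class $\mathcal M(m)$ of models satisfying Assumptions 1–4 with

$$
p=3,\qquad d=2,\qquad\alpha=\tfrac12,\qquad\varepsilon=1,
$$

where $\kappa$ is a sufficiently small absolute constant and $D_{\max}$ a sufficiently large one.

## 3 The Limit for Arbitrary Estimators

**Theorem 1.** *Let $\gamma\in(0,1]$ and $m\ge m_0(\gamma)$. There are three node families on finite sets, with statistics in $\{\pm1\}^m$, for which the following holds. Every graph estimator that uses $n\le m^{2-\gamma}$ samples errs with probability at least $0.49$ on some model in $\mathcal M(m)$ with these families.*

The constants defining $\mathcal M(m)$ do not depend on $\gamma$.

### 3.1 The construction

The idea is to make a pairwise model behave like a model with almost $m^2$ strata, each with its own nuisance parameters. This creates an incidental-parameter problem in the sense of Neyman and Scott (1948). Forcing the nodes to agree on a stratum through large potentials would make the Fisher information nearly singular. We instead transmit the stratum through many weak interactions, using an error-correcting code, and put the decoder inside the sufficient statistic.

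Let $N$ be a power of two, let $D\le N$, and let $\mathbb F$ be the additive group of binary vectors of length $\log_2N$. For $j\in\mathbb F$, define the Hadamard vector $h_j\in\{\pm1\}^{\mathbb F}$ by $h_j(b)=(-1)^{j\cdot b}$. Let $\hat\jmath(x)$ be the first maximizer of $|\langle x,h_j\rangle|$. The three nodes are as follows.

* $X=(x,u)\in\{\pm1\}^N\times\{\pm1\}$ has uniform base measure and $B_X=(x,\,u\,h_{\hat\jmath(x)})$.
* $Y=(y,v)$ has the same base measure and $B_Y=(y,\,v\,h_{\hat\jmath(y)})$.
* $Z=(j,j',s,s',g,g',w)$ has $B_Z=(g,\,g',\,h_{j+j'}\otimes w)$. Under its base measure, $j,j'\in\mathbb F$, $s,s'\in\{\pm1\}$ and $w\in\{\pm1\}^D$ are independent and uniform. Given these, $g$ and $g'$ consist of independent signs with mean vectors $sh_j/2$ and $s'h_{j'}/2$.

Call $\sigma=(j,j')$ the *cell* of an observation. Fix $a\in(0,1]$ and $\beta\in[0,1]$, and give each cell vectors $\xi_\sigma,\zeta_\sigma\in\mathbb R^D$ of norm $a$. With $k=j+j'$, the exponent in (1) is

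$$
a\langle x,g\rangle+a\langle y,g'\rangle+\beta uv
+u\langle\xi_{(\hat\jmath(x),\,\hat\jmath(x)+k)},w\rangle
+v\langle\zeta_{(\hat\jmath(y)+k,\,\hat\jmath(y))},w\rangle.\tag{3}
$$

This has the form (1), because $h_j(0)=1$ and every function of $(i,k)\in\mathbb F^2$ can be written as $h_i^\top Mh_k$. The graph is the path $X-Z-Y$ if $\beta=0$, and a triangle otherwise.

With overwhelming probability $\hat\jmath(x)=j$ and $\hat\jmath(y)=j'$. The last two terms of (3) then equal $\langle u\xi_\sigma+v\zeta_\sigma,w\rangle$. Summing over $w$ produces an apparent interaction between $u$ and $v$ of size about $\langle\xi_\sigma,\zeta_\sigma\rangle$. We choose the distribution of this inner product so that, in a cell with few observations, it imitates a true interaction $\beta$. A product of $\lceil\beta^{-2}\rceil$ independent copies raises the norm of the disputed edge to at least one.

The priors are built by moment matching, following Lepski et al. (1999) and Cai and Low (2011). Canonne et al. (2018) matched moments cell by cell for conditional independence testing of unrestricted discrete distributions. Here both hypotheses must remain inside one well-conditioned pairwise family with only $m$ statistics per node.

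### 3.2 A matching estimator

Fix a node $r$. Write $(X_i,Z_i)$ for the $i$th observation of $(X_r,X_{-r})$, and abbreviate $\Phi=\Phi_r$ and $\theta=\theta_{r\cdot}$. For a failure probability $\delta\in(0,1)$, let $L=C\log(pmn/\delta)$ with $C$ large. Let $\mathcal V_s$ be the set of averages of $s$ signed coordinate vectors.

Call observation $i$ a *$(\theta,v)$-outlier* if, for $X'\sim P_\theta(\cdot\mid Z_i)$,

$$
\Pr\big\{\langle v,\Phi(X',Z_i)\rangle\le\langle v,\Phi(X_i,Z_i)\rangle\big\}<1/n.
$$

Call $\theta$ *admissible* if it meets two conditions:

1. $\|\nabla\ell(\theta)\|_\infty\le\lambda:=\sqrt{8L/n}$.
2. For all $s\le n$ and $v\in\mathcal V_s$, there are at most $sL$ $(\theta,v)$-outliers.

The admissible set is closed. Let $\hat\theta$ minimize $\frac\alpha2\|\theta_r\|+\sum_t\|\theta_{rt}\|$ over it, with $\hat\theta=0$ if it is empty. Report the neighborhood $\{t:\|\hat\theta_{rt}\|>\varepsilon/2\}$.

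**Theorem 2.** *Under Assumptions 1–4, this procedure recovers every neighborhood with probability at least $1-\delta$, provided $n\ge3$ and*

$$
n\ge C\,\frac{d^2m^2}{\alpha^4\kappa^2\varepsilon^2}\,(\log n)^4\log\frac{pmn}{\delta}.
$$

The first admissibility condition comes from the Dantzig selector (Candès and Tao, 2007). The second handles directions whose Fisher information comes from rare events. Its analysis uses Maurey's sampling argument, as in the margin bounds of Schapire et al. (1998). The estimator is not computationally efficient.

## 4 The Limit for the Sparse Group Lasso

Rare events are also what defeats penalized likelihood. An edge can have constant norm and constant Fisher information while producing a cross-covariance of norm only $O(1/m)$. Sampling noise in a block has norm of order $m/\sqrt n$, which hides this signal until $n$ reaches $m^4$.

**Theorem 3.** *For every sufficiently large $m$, there is a model in $\mathcal M(m)$, with one edge, that has the following property. Let $m^2\le n\le m^4$, and let $\lambda_1\ge\lambda_2\ge0$ be nonrandom. With probability at least $0.9$, no choice of minimizers of (2) gives the true graph, whether neighborhoods are combined by AND or by OR.*

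The penalties may depend on $n$ and on the true model. The range $\lambda_2\le\lambda_1$ includes every choice allowed by the theorem of Tansey et al.

**Theorem 4.** *Suppose Assumptions 1–4 hold. Take $\lambda_1=C_1\alpha^{-1}\sqrt{\log(pm/\delta)/n}$, with $C_1$ a large absolute constant, and $0\le\lambda_2\le\alpha\lambda_1/8$. If*

$$
n\ge C\Big(\frac{d^2m^4}{\alpha^4\kappa^2}+\frac{dm^2}{\alpha^2\kappa^2\varepsilon^2}\Big)\log\frac{pm}\delta,
$$

*then with probability at least $1-\delta$, problem (2) has a unique minimizer at every node $r$, and its nonzero edge blocks are exactly $N(r)$.*

The proof combines the primal-dual witness method (Wainwright, 2009) with self-concordance (Bach, 2010). Sample sizes quadratic in the number of parameters are familiar as sufficient conditions in such analyses (Ostrovskii and Bach, 2021). Theorem 3 shows that for this estimator the square is necessary.

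## 5 Conclusion

Under Assumptions 1–4, the exponent of the node dimension is exactly four for the sparse group lasso and exactly two for the best estimator. These are worst-case statements over node families, and particular families may be easier. We have not determined the optimal dependence on $d$ or $\varepsilon$. The upper bounds do not cover unbounded statistics, such as those of gamma and Dirichlet nodes. It also remains open whether a polynomial-time method attains exponent two.

## Appendix A: Proof of Theorem 1

Notation introduced in an appendix is local to it. Here the constants $c,C$ do not depend on $a$.

Let $P$ be the model (3), and let $P^\circ$ be the model obtained by keeping only its first two terms. Define the *ideal law* by

$$
d\tilde P\propto\exp\{\beta uv+\langle u\xi_\sigma+v\zeta_\sigma,w\rangle\}\,dP^\circ.\tag{4}
$$

Under $P^\circ$, the vector $w$ is uniform and independent of everything else. Since $1\le\cosh t\le e^{t^2/2}$, the average over $w$ of the weight in (4) lies in $[e^{-1},e^3]$. The same holds for the corresponding weight of $P$. We use three properties of $\tilde P$.

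* **(P1)** The joint law of all variables except $w$ has density in $[e^{-4},e^4]$ with respect to its law under $P^\circ$.
* **(P2)** Given $\sigma$, the triples $(s,g,x)$, $(s',g',y)$ and $(u,v,w)$ are independent. The first two are centered and have the same conditional laws as under $P^\circ$.
* **(P3)** $\mathbb E[ww^\top\mid\sigma]\preceq5I$. Indeed, given $(\sigma,u,v)$, the coordinates of $w$ are independent and their mean vector has norm at most $2$.

**Lemma 1.** *The total variation distance between $P$ and $\tilde P$ is at most $CNe^{-ca^2N}$. Under either law, the same bound holds for the probability that $(\hat\jmath(x),\hat\jmath(y))\ne(j,j')$.*

*Proof.* Under $P^\circ$ and given $(j,s)$, the vector $x$ has independent coordinates and mean $\frac12\tanh(a)\,sh_j$. The Hadamard vectors are orthogonal, so Hoeffding's inequality bounds the probability of a decoding error by $CNe^{-ca^2N}$. The same applies to $y$. The two unnormalized weights agree when decoding is correct. The error event does not involve $w$, and both weights have $w$-averages in $[e^{-1},e^3]$. ∎

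**Lemma 2.** *There are absolute constants $0<\kappa_0\le1\le C_0$ such that, for $N\ge N_0(a)$, the model $P$ has the following properties.*

1. *At each node, $\mathbb EB_r=0$, $\mathbb EB_rB_r^\top\preceq C_0I$ and $Q^r\succeq\kappa_0I$.*
2. *If $\beta=0$, then $Q^X_{YS}$, $Q^Y_{XS}$, $\mathbb EB_YB_Z^\top$ and $\mathbb EB_XB_Z^\top$ have operator norm at most $C_0a$.*

*Proof.* Negating every sign variable preserves $P$ and negates every statistic. Hence the means vanish.

For the other claims we may replace $P$ by $\tilde P$, and $(\hat\jmath(x),\hat\jmath(y))$ by $(j,j')$ in the statistics. To see this, note that

$$
\mathbb E\operatorname{Var}(f\mid X_{-r})=\min_\psi\mathbb E\big(f-\psi(X_{-r})\big)^2,
$$

where $\psi$ can be required to obey any uniform bound that $f$ obeys. By Lemma 1 and polarization, each matrix entry changes by at most $CNe^{-ca^2N}$. All dimensions are polynomial in $N$, so the changes in operator norm tend to zero.

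*Second moments.* Under $P^\circ$, each of $x,y,g,g',uh_j,vh_{j'}$ has second moment matrix $I$. Property (P1) bounds their second moments under $\tilde P$. For $h_{j+j'}\otimes w$, use (P1), (P3) and Parseval's identity.

*Node $Z$.* A linear form in $\Phi_Z$ can be written as

$$
\sum_bg_bL_b+\sum_bg'_bL'_b+\sum_iw_i\sum_bh_{j+j'}(b)L_{bi},
$$

where each $L$ is a linear form in $R=(1,x,uh_j,y,vh_{j'})$. Conditioning on $(\sigma,s,s')$ in addition to $(X,Y)$ can only decrease the expected conditional variance. The coordinates of $(g,g',w)$ are then independent, with variances at least $c$. So the Fisher quadratic form is at least

$$
c\,\mathbb E\Big[\sum_bL_b^2+\sum_b(L'_b)^2+\sum_i\Big(\sum_bh_{j+j'}(b)L_{bi}\Big)^2\Big].
$$

Under $P^\circ$, the products $h_{j+j'}(b)R_l$ are orthonormal. Indeed, the five parts of $R$ are separated by sign symmetries. Each part is independent of $j+j'$ and has second moment matrix $I$. Property (P1) now gives $Q^Z\succeq cI$.

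*Node $X$.* Given $(Y,Z)$, the coordinates of $(x,u)$ are independent. The Fisher quadratic form therefore equals

$$
\operatorname{sech}^2(a)\sum_b\mathbb E(L'_b)^2+\mathbb E[\chi G^2],
\qquad G=\sum_bh_j(b)L_b,\tag{5}
$$

where $\chi=\operatorname{sech}^2(\beta v+\langle\xi_\sigma,w\rangle)$ and the $L_b,L'_b$ are linear forms in $(1,B_Y,B_Z)$. A single $L'_b$ is a special case of $G$, and $\chi\le1$. It thus suffices to bound $\mathbb E[\chi G^2]$ from below. Expand

$$
G=A_0+\langle A_1,g\rangle+\langle A_2,g'\rangle+\langle A_3,w\rangle+\langle A_4,y\rangle+A_5v,
$$

with coefficients $A=A(\sigma)$. Both $(j,j')$ and $(j,j+j')$ range bijectively over $\mathbb F^2$. By Parseval's identity, the uniform average of $\|A(\sigma)\|^2$ is the sum of the squared coefficients of the $L_b$.

Fix $\sigma$. By (P2), the vector $(g,g',y)$ is centered and independent of $(v,w)$. Its covariance is at least $cI$: given $s,s'$, it splits into independent signs $g_b$ and pairs $(g'_b,y_b)$, all of whose values have probability at least $c$.

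For the remaining part $G_0=A_0+\langle A_3,w\rangle+A_5v$, let $\varpi$ be $\chi$ times the conditional density of $(v,w)$ with respect to the uniform law. Then

$$
\varpi\ge\exp\{-5-2|\langle\xi_\sigma,w\rangle|-|\langle\zeta_\sigma,w\rangle|\}.
$$

Rademacher sums are sub-Gaussian, so $\mathbb E_{\rm unif}\,\varpi^{-1}\le C$. The Khintchine and Cauchy–Schwarz inequalities give

$$
c\big(A_0^2+\|A_3\|^2+A_5^2\big)\le(\mathbb E_{\rm unif}|G_0|)^2\le C\,\mathbb E[\chi G_0^2\mid\sigma].
$$

Taking $G_0=1$ also shows that $\mathbb E[\chi\mid\sigma]\ge c$. The cross term between $G_0$ and $G-G_0$ vanishes, so $\mathbb E[\chi G^2\mid\sigma]\ge c\|A(\sigma)\|^2$. Averaging with (P1) gives $Q^X\succeq cI$. Node $Y$ is symmetric.

*Part 2.* Let $\beta=0$, so that $\chi$ is a function of $Z$. Polarizing (5) expresses the bilinear form $Q^X_{YS}$ as a sum of terms $\mathbb E[\chi G^YG^S]$, with $\chi$ replaced by a constant at most one in some terms. Here

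$$
G^Y=\langle A_4,y\rangle+A_5v,\qquad G^S=A_0+\langle A_1,g\rangle+\langle A_2,g'\rangle+\langle A_3,w\rangle.
$$

The term in $g$ contributes zero by (P2). We may replace $G^Y$ by

$$
\mathbb E[G^Y\mid Z]=\tanh(a)\langle A_4,g'\rangle+A_5\tanh\langle\zeta_\sigma,w\rangle.
$$

The coefficients $A_2,A_4$ depend only on $j$, which is independent of $g'$ under $P^\circ$. By (P1), (P3) and Parseval's identity, the last display has $L^2$ norm at most $Ca$ times the coefficient norm of $G^Y$. Likewise, $G^S-\langle A_1,g\rangle$ has $L^2$ norm at most $C$ times its coefficient norm. Cauchy–Schwarz, applied within each term and then to the sum, gives $\|Q^X_{YS}\|_{\rm op}\le Ca$. The same argument with weight one bounds $\mathbb EB_YB_Z^\top$. The other two matrices are handled symmetrically. ∎

From now on fix $a=\kappa_0^2/(2C_0^2)$. The *product* of several three-node models is formed by drawing them independently and concatenating the statistics at each node.

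**Lemma 3.** *Consider a product of models satisfying part 1 of Lemma 2, with statistics bounded by one. It satisfies Assumptions 1 and 3 with $\kappa=\kappa_0^2$ and $D_{\max}=2C_0$. If its graph is the path $X-Z-Y$ and every factor satisfies the bounds in part 2, it also satisfies Assumption 2 with $\alpha=1/2$.*

*Proof.* Fix a node $r$. For factor $i$, let $H_i=\mathbb E\operatorname{Cov}(B_r\mid X_{-r})$ and $\Sigma_i=\mathbb EB_{-r}B_{-r}^\top$. The matrix $H_i$ is a principal submatrix of that factor's Fisher matrix, so $\kappa_0I\preceq H_i\preceq C_0I$. Also $\Sigma_i\succeq\kappa_0I$. For this, evaluate the Fisher form on one coordinate of $B_r$ times a linear form in $B_{-r}$, and use that the coordinate has conditional variance at most one.

The factors are independent and centered. Hence the Fisher matrix of the product is block diagonal. Its blocks are the Fisher matrices of the factors and the matrices $H_i\otimes\Sigma_l$ for $i\ne l$. It is therefore at least $\kappa_0^2I$. Each node's second moment matrix is block diagonal and at most $C_0I$, which gives Assumption 3.

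In the path case, the same decomposition gives $\|Q^X_{YS}\|_{\rm op}\le C_0^2a=\kappa_0^2/2$, and similarly at $Y$. Both nodes have degree one, and $Z$ has no non-neighbor. ∎

We next construct the priors for one cell. Let $\nu$ be the uniform law of $(u,v,w)$.

**Lemma 4.** *For each integer $J\ge1$ there are $\beta_1\in(0,1]$ and $C_J$ with the following property. Put $\beta_0=0$. For every $D\ge16$ there are priors $\Pi_0,\Pi_1$ on pairs $(\xi,\zeta)$ of vectors of norm $a$ such that the functions*

$$
F_{i,k}=\mathbb E_{\Pi_i}\prod_{l=1}^k\exp\{\beta_iu_lv_l+\langle u_l\xi+v_l\zeta,w_l\rangle\}
$$

*satisfy $\int|F_{0,k}-F_{1,k}|\,d\nu^{\otimes k}\le C_JD^{-J}$ for all $k\le J$.*

*Proof.* The functions $\rho^le^{a^2q\rho}$, for integers $0\le l<4J$ and $|q|\le J$, are linearly independent on $[-1,1]$. Their Gram matrix is therefore invertible. Let $\pi_1\equiv1/2$. There is a unique $\pi_0$ in their span such that, for all these $l,q$,

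$$
\int_{-1}^1\rho^le^{a^2q\rho}\pi_0\,d\rho=e^{\beta_1q}\int_{-1}^1\rho^le^{a^2q\rho}\pi_1\,d\rho.\tag{6}
$$

As $\beta_1\to0$, the function $\pi_0$ tends uniformly to $\pi_1$. Fix $\beta_1>0$, depending only on $J$, for which $\pi_0\ge0$. The case $l=q=0$ shows that $\pi_0$ is a probability density.

Under $\Pi_i$, first draw $\rho\sim\pi_i$. Then draw the pairs $(\xi_b,\zeta_b)\in\{\pm a/\sqrt D\}^2$ independently, with mean zero and correlation $\rho$. Put

$$
\varphi=\sum_lu_lw_l,\qquad\psi=\sum_lv_lw_l,\qquad q=\sum_lu_lv_l,\qquad
\eta_b=\tanh\frac{a\varphi_b}{\sqrt D}\tanh\frac{a\psi_b}{\sqrt D}.
$$

Averaging over the signs gives

$$
F_{i,k}=M\,e^{\beta_iq}\int e^{a^2q\rho}f(\rho)\pi_i(\rho)\,d\rho,
\qquad f(\rho)=e^{-a^2q\rho}\prod_{b=1}^D(1+\rho\eta_b),
$$

where $M=\prod_b\cosh(a\varphi_b/\sqrt D)\cosh(a\psi_b/\sqrt D)\le e^{J^2}$. Since $|\eta_b|\le J^2/D$, both $F_{i,k}$ are bounded by $C_J$ everywhere.

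Outside a set of measure $2J^2e^{-\sqrt D/2}$, we have $|\langle w_l,w_{l'}\rangle|\le D^{3/4}$ for all $l\ne l'$. On this event, $|\langle\varphi,\psi\rangle/D-q|\le J^2D^{-1/4}$. Using $|\tanh t-t|\le|t|^3/3$, we obtain

$$
\Big|\sum_b\eta_b-a^2q\Big|\le C_JD^{-1/4},\qquad\sum_b\eta_b^2\le J^4/D.
$$

The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ now bounds the entire function $f$ by $C_J$ on the complex disc of radius $D^{1/4}$. By Cauchy's estimates, $f$ is within $C_JD^{-J}$ of its Taylor polynomial of degree $4J-1$ on $[-1,1]$. By (6), this polynomial contributes equally to $F_{0,k}$ and $F_{1,k}$. The exceptional set also contributes at most $C_JD^{-J}$. ∎

**Proof of the theorem.** Set

$$
J=\lceil9/\gamma\rceil,\qquad T=\lceil\beta_1^{-2}\rceil,\qquad D=\lceil N^{\gamma/3}\rceil,\qquad\lambda=N^{-\gamma/3},
$$

where $N$ is the largest power of two with $4TN^{1+\gamma/3}\le m$. The number $T$ depends only on $\gamma$. Since $(2-\gamma/3)/(1+\gamma/3)>2-\gamma$, we have $n\le\lambda N^2/2$ for large $m$.

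*One copy.* Under hypothesis $i\in\{0,1\}$, take $\beta=\beta_i$. Let $W_i(\xi,\zeta)\in[1,e^3]$ be the $\nu$-integral of the weight in (4), where the lower bound follows from Jensen's inequality. Draw the cell parameters independently from the prior proportional to $e^{\lambda W_i}d\Pi_i$.

In each cell, generate a Poisson process whose intensity with respect to $\nu$ is $\lambda$ times the weight in (4). The tilt in the prior cancels the Poisson factor $e^{-\lambda W_i}$. So the marginal law of one cell is the normalization of the measure

$$
M_i=\sum_{k\ge0}\frac{\lambda^k}{k!}F_{i,k}\,\nu^{\otimes k},
$$

which has mass at least one. By Lemma 4, the total mass of $|M_0-M_1|$ is at most

$$
C_JD^{-J}+2\sum_{k>J}\frac{(e^3\lambda)^k}{k!}\le C_J'N^{-3}.
$$

The joint laws of all $N^2$ cells are therefore within $O_\gamma(1/N)$ in total variation.

Pool the points, order them randomly, and generate $(s,g,x,s',g',y)$ from each cell label as in (P2). This operation does not depend on the unknown parameters. Given the parameters, it produces independent samples from $\tilde P$, whose number is Poisson with mean at least $\lambda N^2$. With probability $1-o(1)$ there are at least $n$ of them, and we keep the first $n$. By Lemma 1, replacing $\tilde P$ with $P$ costs a further $o(1)$. Thus the two mixtures of $P^{\otimes n}$ are at distance $o(1)$.

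*The product.* Take the product of $T$ copies with independently drawn parameters. The two mixtures remain at distance $o(1)$, so every test has average error at least $1/2-o(1)$.

Each node has at most $T(2N+ND)\le m$ statistics. Pad each to exactly $m$ with a factor of independent uniform signs, which trivially satisfies the bounds of Lemma 2. The edges $XZ$ and $YZ$ have norm at least $a\sqrt N\ge1$. The edge $XY$ is absent under hypothesis 0 and has norm $\beta_1\sqrt T\ge1$ under hypothesis 1. Assumption 2 is vacuous for the triangle. By Lemma 3, both priors are supported on $\mathcal M(m)$. ∎

## Appendix B: Proof of Theorem 2

Let $(X,X',Z)$ be a fresh triple, with $Z$ distributed as $X_{-r}$ and with $X,X'$ conditionally independent draws from $P_{\theta^*}(\cdot\mid Z)$. Put $\Psi=\Phi(X',Z)-\Phi(X,Z)$. Write $P_i$ for the law of the triple given $Z=Z_i$, and $P_i'$ for its law given $(X,Z)=(X_i,Z_i)$.

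**Lemma 5.** *With probability at least $1-\delta/p$, the parameter $\theta^*$ is admissible and the following holds. For all $s\le n$, $v\in\mathcal V_s$ and $b\in\{1/n,2/n,\dots,2\}$, the event $E=\{\langle v,\Psi\rangle\ge b\}$ satisfies*

$$
\min\Big\{\sum_iP_i(E),\ \sum_iP'_i(E)\Big\}\ge\frac n2\Pr(E)-sL.\tag{7}
$$

*Proof.* By Hoeffding's inequality, each coordinate of $\nabla\ell(\theta^*)$ exceeds $\lambda$ in magnitude with probability at most $2e^{-L}$.

For fixed $v$, the observations are $(\theta^*,v)$-outliers independently, each with probability at most $1/n$. An exponential moment bound shows that there are more than $sL$ outliers with probability at most $e^{e-1-sL}$.

A variable $U\in[0,1]$ satisfies $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Hence each sum in (7) violates the bound with probability at most $e^{-sL}$. A union bound, using $|\mathcal V_s|\le(2pm^2)^s$, completes the proof. ∎

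Fix data for which Lemma 5 holds. Let $\Delta=\hat\theta-\theta^*$, $\rho=\|\Delta_S\|$ and $Q=Q^r$.

*Curvature.* We use the implication from incoherence to restricted curvature of van de Geer and Bühlmann (2009). Minimality of $\hat\theta$ gives

$$
\sum_{t\notin N(r)}\|\Delta_{rt}\|\le(1+\alpha/2)\sqrt{d_r}\,\rho.\tag{8}
$$

So it suffices to show that $\rho<\varepsilon/(3\sqrt d)$, and we may assume $\rho>0$. By (8) and Assumption 2, the vector $e=\Delta_S+Q_{SS}^{-1}Q_{SS^c}\Delta_{S^c}$ has norm at least $\alpha\rho/2$. The Schur complement of $Q_{SS}$ is positive semidefinite, so

$$
\Delta^\top Q\Delta\ge e^\top Q_{SS}e\ge\sigma^2,\qquad\sigma:=\alpha\sqrt\kappa\,\rho/2.
$$

Inequality (8) also gives $\|\Delta\|_1\le A:=4m\sqrt d\,\rho$. Put $K=A/\sigma=8m\sqrt d/(\alpha\sqrt\kappa)$. The sample size condition makes $n/(K^2L\log^2n)$ exceed any prescribed absolute constant.

*Choosing a scale.* The variable $\Gamma=\langle\Delta,\Psi\rangle$ is symmetric and bounded by $2A$, and

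$$
\int_0^{2A}2\tau\Pr(\Gamma\ge\tau)\,d\tau=\Delta^\top Q\Delta\ge\sigma^2.
$$

The interval $[0,\sigma/2]$ contributes at most $\sigma^2/4$, and $4K\le n$. Hence some $\tau\in[\sigma/2,2A]$ satisfies

$$
\pi:=\Pr(\Gamma\ge\tau)\ge\frac{\sigma^2}{3\tau^2\log n}.\tag{9}
$$

Let $s=\lceil C(A/\tau)^2\log n\rceil$. By (9) and the sample size condition, $n\pi\ge16sL$. In particular $s\le n$.

*Sparsifying.* The vector $\Delta/A$ is the mean of a distribution on signed coordinate vectors. Let $v$ be the average of $s$ independent draws from it, and call a triple *bad* if $|A\langle v,\Psi\rangle-\Gamma|\ge\tau/8$. By Hoeffding's inequality, any fixed triple is bad with probability at most $n^{-5}$.

Let $\hat P_i$ be the law that fixes $(X,Z)=(X_i,Z_i)$ and draws $X'$ from $P_{\hat\theta}(\cdot\mid Z_i)$. By Fubini's theorem, we can fix $v\in\mathcal V_s$ whose bad set has measure at most $n^{-3}$ under each of the $3n+1$ laws $\Pr,P_i,P_i',\hat P_i$.

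Since $n\ge8K$, there is a grid point $b$ with $Ab\in[5\tau/8,7\tau/8]$. Outside the bad set, $\Gamma\ge\tau$ implies $E$, and $E$ implies $\Gamma\ge\tau/2$. Therefore (7) gives

$$
\sum_iP_i(\Gamma\ge\tau/2)\ge\frac{n\pi}4,\qquad\sum_iP_i'(\Gamma\ge\tau/2)\ge\frac{n\pi}4.\tag{10}
$$

*Large scales are impossible.* Suppose that $\tau>8\log n$. By (10), at least $n\pi/8\ge2sL$ indices satisfy $P_i'(\Gamma\ge\tau/2)\ge\pi/8\ge1/n$. The density of $\hat P_i$ with respect to $P_i'$ is proportional to $e^\Gamma$. For each such index,

$$
\hat P_i(\Gamma<\tau/8)\le\frac{e^{\tau/8}}{e^{\tau/2}/n}\le n^{-2}.
$$

It follows that $\hat P_i(\langle v,\Psi\rangle\le0)\le n^{-2}+n^{-3}<1/n$. All these observations are $(\hat\theta,v)$-outliers, which contradicts admissibility.

*Small scales give the bound.* We now know that $\tau\le8\log n$. Let $\Lambda(x,z)$ be the log-ratio of the fitted conditional density to the true one. Then $\Gamma=\Lambda(X',Z)-\Lambda(X,Z)$, and

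$$
\langle\nabla\ell(\hat\theta)-\nabla\ell(\theta^*),\Delta\rangle=\frac1n\sum_i\mathbb E_{\theta^*}\big[(e^\Lambda-1)\Lambda\mid Z_i\big].
$$

If $\Gamma\ge\tau/2$, one of the two values of $|\Lambda|$ is at least $\tau/4$. Moreover $(e^\Lambda-1)\Lambda\ge\frac12\min\{\Lambda^2,|\Lambda|\}$. By (9) and (10), the right side is at least $c\pi\tau^2/\log n\ge c\sigma^2/\log^2n$. By admissibility, the left side is at most $2\lambda A=2\lambda K\sigma$. Thus

$$
\rho\le\frac{Cm\sqrt d\,\log^2n}{\alpha^2\kappa}\sqrt{\frac Ln}<\frac{\varepsilon}{3\sqrt d}.
$$

A union bound over the nodes completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $U\in\{-1,0,1\}$ and $V\in\{0,1,2\}$ have joint probabilities proportional to $a_ua'_ve^{muv}$. Choose the positive numbers $a_u,a'_v$ to give the following weights.

| $(u,v)$ | $(-1,0)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|
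| weight | $m^{-1}$ | $1$ | $m^{-1}$ | $m^{-2}$ | $m^{-2}$ |

This is possible because the five cells form a spanning tree on the rows and columns. The remaining cells $(-1,1)$, $(1,0)$, $(0,2)$, $(-1,2)$ then have weights $m^{-2}e^{-m}$, $m^{-1}e^{-m}$, $m^{-1}e^{-m}$, $m^{-2}e^{-3m}$. Consequently

$$
\mathbb EU^2+\mathbb EV^2+|\mathbb EU|+|\mathbb EV|\le C/m,\qquad|\mathbb EUV|\le C/m^2.\tag{11}
$$

Let $\epsilon,\epsilon',Z$ be uniform on $\{\pm1\}^m$, independent of each other and of $(U,V)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $b\le1/4$ be a small absolute constant chosen below. The nodes are $X=(\epsilon,U)$, $Y=(\epsilon',V)$ and $Z$, with

$$
B_X=b(\Pi\epsilon+U\mathbf 1),\qquad B_Y=b(\Pi\epsilon'+V\mathbf 1),\qquad B_Z=Z.
$$

This is a VS-MRF with the single edge $\theta^*_{XY}=\mathbf 1\mathbf 1^\top/(b^2m)$, of norm $b^{-2}\ge1$.

**Lemma 6.** *For small $b$ and large $m$, this model satisfies Assumptions 1–3 with $\kappa=cb^4$, $\alpha=1/2$ and $D_{\max}=C$. Assumption 2 holds even in Frobenius norm.*

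*Proof.* In the decomposition $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, we have $B_X=b(\sqrt mU,\Pi\epsilon)$, and $\Pi\epsilon$ is isotropic on $\mathbf 1^\perp$. The same holds for $B_Y$. Assumption 3 follows from (11) and $b\le1/4$.

The matrix $Q^X_{SS}$ is block diagonal. Its blocks have the forms

$$
b^4\,\mathbb E[\omega(V)]\,I\qquad\text{and}\qquad b^2\,\mathbb E\big[\omega(V)(1,b\sqrt mV)^{\otimes2}\big],
$$

with $\omega\equiv1$ or $\omega(v)=m\operatorname{Var}(U\mid V=v)$. For both weights, the table gives $\omega(0)\Pr(V=0)\ge c$ and $\omega(1)\Pr(V=1)\ge c/m$. The first block is thus at least $cb^4I$. So is the second, since its quadratic form at $(s,t)$ is at least

$$
cb^2\big[s^2+(s/\sqrt m+bt)^2\big]\ge cb^4(s^2+t^2).
$$

At $Y$ the argument is the same. Use the values $U=0,-1$ for the constant weight, and $U=0,1$ for the weight $m\operatorname{Var}(V\mid U)$.

Since $Z$ is centered and independent of the other nodes, $Q^X_{ZS}=Q^Y_{ZS}=0$. At $Z$, we have $Q^Z_{SS}=I$ and $Q^Z_{tS}=I\otimes\mathbb EB_t$. By (11), the latter has Frobenius norm at most $Cb\le1/2$. ∎

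Write $\hat C_{rt}$ for the sample covariance of $B_r$ and $B_t$, normalized by $n$. At node $X$, consider two fits that use only the observations of $(X,Y)$. The *empty fit* minimizes (2) with both edge blocks set to zero. The *restricted fit* minimizes it with the $Z$ block set to zero. Define the same two fits at $Y$.

We need two standard facts. First, the loss is strictly convex in the fitted natural parameters. All minimizers of a given problem therefore share their fitted means, and hence their gradient.

Second, the means of a minimal exponential family on a finite set fill the interior of the convex hull of its statistics (Wainwright and Jordan, 2008). If (2) has a minimizer, stationarity in the bias puts the sample mean of $B_X$ in this interior. The empty fit then exists, and its gradient in block $t$ is $-\hat C_{Xt}$.

**Lemma 7.** *Let $b$ be small, $m$ large and $m^2\le n\le m^4$. With probability at least $0.9$, each of the four fits that exists satisfies $\|\nabla_Z\ell\|>2\|\hat C_{XY}\|$.*

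*Proof.* We have $\|B_X\|^2,\|B_Y\|^2\le5b^2m$. Together with (11), this gives

$$
\mathbb E\|\hat C_{XY}\|\le Cb^2\Big(\frac1m+\frac m{\sqrt n}\Big)\le\frac{2Cb^2m}{\sqrt n}.
$$

By Markov's inequality, $\|\hat C_{XY}\|\le C'b^2m/\sqrt n$ with probability at least $0.95$.

For a fit at $X$, let $e_i$ be the observed value of $B_X$ minus its fitted mean. Then $\nabla_Z\ell=-n^{-1}\sum_ie_iZ_i^\top$. The difference between coordinates $2k$ and $2k-1$ of $B_X$ is $b(\epsilon_{2k}-\epsilon_{2k-1})$. Its fitted mean has the sign of an affine function of $B_Y$.

Condition on the observations of $Y$, and count zero as positive. By Sauer's lemma, affine functions produce at most $(n+1)^{m+1}$ sign patterns. For a fixed pattern, the observed difference has magnitude $2b$ and the opposite sign on a $\operatorname{Binomial}(n,1/4)$ number of observations. This number is below $n/8$ with probability at most $e^{-n/32}$. Since $n\ge m^2$, a union bound over patterns and over $k\le m/2$ shows that, with probability $1-o(1)$, every such fit has

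$$
\sum_i\|e_i\|^2\ge cb^2mn.
$$

Now condition on all observations of $(X,Y)$, which fixes the $e_i$. The squared norms of the $m$ columns of $\nabla_Z\ell$ are independent. Each has mean $n^{-2}\sum_i\|e_i\|^2$ and variance at most twice its squared mean. Chebyshev's inequality gives $\|\nabla_Z\ell\|\ge c'bm/\sqrt n$ with probability $1-o(1)$. The same holds at $Y$. The constants $c',C'$ do not depend on $b$, so we may take $b<c'/(2C')$. ∎

**Proof of the theorem.** Work on the event of Lemma 7. By the optimality conditions for (2), a zero block has gradient norm at most $m(\lambda_1+\lambda_2)\le2m\lambda_1$. A nonzero block $\hat\theta_{rt}$ satisfies

$$
-\langle\nabla_t\ell(\hat\theta),\hat\theta_{rt}\rangle\ge m\lambda_1\|\hat\theta_{rt}\|.\tag{12}
$$

Suppose a minimizer $\hat\theta$ at $X$ selects $Y$ but not $Z$. It is then a restricted fit. Monotonicity of $\nabla\ell$ between $\hat\theta$ and the empty fit gives

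$$
\langle\nabla_Y\ell(\hat\theta)+\hat C_{XY},\hat\theta_{XY}\rangle\ge0.
$$

By (12), $\|\hat C_{XY}\|\ge m\lambda_1\ge\frac12\|\nabla_Z\ell(\hat\theta)\|$, contradicting Lemma 7. So whenever $X$ selects $Y$, it also selects $Z$. Likewise, whenever $Y$ selects $X$, it also selects $Z$. The OR rule therefore fails.

For the AND rule to succeed, $X$ and $Y$ must select each other. Both then select $Z$, so $Z$ must select neither. The optimality condition at $Z$ places $\hat C_{XZ}$ in the subdifferential of the block penalty at zero. In particular $\|\hat C_{XZ}\|\le2m\lambda_1$, and Lemma 7 for the empty fit gives $\|\hat C_{XY}\|<m\lambda_1$. The empty fit thus satisfies all the optimality conditions at $X$. Every minimizer shares its gradient, so by (12) none selects $Y$. This is a contradiction. ∎

## Appendix D: Proof of Theorem 4

Put $\mu=m\lambda_1$ and $\eta=\alpha\lambda_1/16$. By Hoeffding's inequality, with probability at least $1-\delta$ every node satisfies

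$$
\|\nabla\ell(\theta^*)\|_\infty\le\eta,\qquad\|Q^n-Q\|_\infty\le\eta,
$$

where $Q^n=\nabla^2\ell(\theta^*)$ and $Q=Q^r$. The sample size condition ensures that

$$
dm^2\lambda_1\le c\alpha\kappa,\qquad R:=50\sqrt d\,\mu/\kappa\le\varepsilon,\tag{13}
$$

with $c$ as small as needed.

*The restricted solution.* Minimize (2) over parameters supported on $S$ and within distance $R$ of $\theta^*$. Call the solution $\hat\theta=\theta^*+\Delta$. By (13),

$$
\|\Delta\|_1\le2m\sqrt d\,\|\Delta\|\le1,\qquad
\Delta^\top Q^n\Delta\ge(\kappa-4dm^2\eta)\|\Delta\|^2\ge\tfrac\kappa2\|\Delta\|^2.
$$

Along the segment from $\theta^*$ to $\hat\theta$, conditional densities stay within a factor $e^2$ of the true ones. The same is therefore true of conditional variances. Each edge block of a subgradient of the penalty has norm at most $\mu(1+\alpha/8)$. First-order optimality gives

$$
e^{-2}\Delta^\top Q^n\Delta\le\langle\nabla\ell(\hat\theta)-\nabla\ell(\theta^*),\Delta\rangle\le3\sqrt d\,\mu\|\Delta\|.
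$$

It follows that $\|\Delta\|\le6e^2\sqrt d\,\mu/\kappa<R$ and $\Delta^\top Q^n\Delta\le Cd\mu^2/\kappa$. The distance constraint is inactive, so $\nabla_S\ell(\hat\theta)=-z_S$ for a subgradient $z$ of the penalty.

*Strict dual feasibility.* Write $\nabla\ell(\hat\theta)=Q\Delta+e$. Each coordinate $\Phi_k$ of $\Phi=\Phi_r$ is bounded by one. The third joint cumulant of $(\Phi_k,\langle\Delta,\Phi\rangle,\langle\Delta,\Phi\rangle)$ is therefore at most $2\operatorname{Var}\langle\Delta,\Phi\rangle$ in magnitude. Taylor's theorem and (13) give

$$
\|e\|_\infty\le\eta+\eta\|\Delta\|_1+C\Delta^\top Q^n\Delta\le\alpha\lambda_1/4.
$$

For a non-neighbor $t$,

$$
\nabla_t\ell(\hat\theta)=e_t-Q_{tS}Q_{SS}^{-1}(z_S+e_S).
$$

The set $S$ has at most $2d_rm^2$ coordinates. Assumption 2 now yields

$$
\|\nabla_t\ell(\hat\theta)\|\le\mu\Big[\frac\alpha4+(1-\alpha)\Big(1+\frac\alpha8+\frac{\sqrt2\,\alpha}4\Big)\Big]<\mu.
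$$

Thus $\hat\theta$ solves the full problem (2).

*Recovery.* All minimizers share the same fitted conditional laws and hence the same gradient. They therefore vanish outside $S$. The loss is strictly convex on $S$ because $Q^n_{SS}\succ0$, so the minimizer is unique. Finally, $\|\Delta\|<\varepsilon$ shows that no true edge is lost. ∎
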